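# The Value of Rerouting in Robust Location-Transportation Problems: A Sharp 2/e Guarantee over Long Horizons

Claude

*Autonomous unpublished manuscript*

This article determines how much worst-case profit a firm can lose over a long horizon if it never reroutes orders between its facilities. The setting is the multi-period robust location-transportation problem with a budgeted demand set, lost sales and no storage. Under *fixed sourcing*, each customer divides its order among the facilities without seeing the current demand of the others, and each facility fills the most profitable orders it receives. For every network, capacity plan, budget and choice of nonnegative demand intervals, a compact model yields such a policy that guarantees $2/e\approx 73.6\%$ of the fully flexible worst-case operating profit, once the largest profit swing of one period is deducted from the latter. Operating profit excludes construction costs. The constant $2/e$ is best possible as the horizon grows, even for nonlinear, history-dependent sourcing. It is also the exact constant, with no deduction, for a single period with known finitely supported marginals and worst-case correlation. Under a budget the deduction cannot be dropped: at any fixed horizon, fixed sourcing can lose a factor polynomial in the number $N$ of customers. By contrast, at every horizon of two or more periods, the six affine approximations of Ardestani-Jaafari and Delage can certify as little as an $O(1/\log N)$ fraction. All of our negative examples use demands that can fall to zero.

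*Key words*: robust optimization, facility location, transportation, decentralized policies, approximation guarantee, budgeted uncertainty

## 1. Introduction

A network of facilities can respond to demand in two ways. Each facility can *ration* its capacity among the orders sent to it, which requires only local information. The firm can also *reroute* orders between facilities, which requires a central planner who sees the whole market. Fully adjustable robust models assume that both responses are available. We ask how much the second adds to the first.

We use the multi-period robust location-transportation problem (MRLTP) of Ardestani-Jaafari and Delage (2018). There are $L$ candidate facilities, $N$ customers and $T$ periods. With price $\eta$, production cost $c_i$ and transportation cost $d_{ij}$, the margin on lane $(i,j)$ is $p_{ij}=(\eta-c_i-d_{ij})^+$.[1] Given capacities $Z$ and demands $D$, the best profit of one period is

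$$
h(Z,D)=\max_{Y\ge0}\Big\{\sum_{i,j}p_{ij}Y_{ij}:\ \sum_iY_{ij}\le D_j\ \forall j,\ \ \sum_jY_{ij}\le Z_i\ \forall i\Big\}.
$$

By linear programming duality,

$$
h(Z,D)=\min_{\theta\ge0}\ \sum_iZ_i\theta_i+\sum_jD_j\max_i\,(p_{ij}-\theta_i)^+ . \tag{1}
$$

In particular, $h$ is concave and nondecreasing in $D$.

Demand in period $t$ is $D^t_j(\delta^t)=\bar D^t_j-\hat D^t_j\delta^t_j$, where $\hat D_j^t\ge0$ and $\underline D^t_j:=\bar D^t_j-\hat D^t_j\ge0$. The deviations belong to the budgeted set of Bertsimas and Sim (2004),[2]

$$
\mathcal U=\Big\{\delta\in[0,1]^{N\times T}:\ \sum_{t,j}\delta^t_j\le\Gamma\Big\}.
$$

The fully flexible worst-case *operating profit* is $f(Z)=\min_{\delta\in\mathcal U}\sum_th(Z,D^t(\delta^t))$. With capacity costs $C$, opening costs $K$ and a large constant $M$, the strategic problem is

$$
\text{(MRLTP)}\qquad \underset{I,Z}{\text{maximize}}\ \ f(Z)-(C^\top Z+K^\top I)\qquad\text{subject to}\ \ 0\le Z\le MI,\ \ I\in\{0,1\}^L .
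$$

We measure the weight of a single period by

$$
\Delta(Z)=\max_t\,\big[h(Z,\bar D^t)-h(Z,\underline D^t)\big],
$$

and regard the horizon as long when $\Delta(Z)$ is small compared with $f(Z)$. Our contributions are the following.

1. We introduce a *facility-driven* approximation, which rations but never reroutes. It is a mixed integer linear program of size $O(LN^2T)$ whose only binary variables are the $I_i$. On every instance it certifies an operating profit of at least $\frac2e\,(f(Z)-\Delta(Z))$ (Theorem 2). This follows from a more general fact: every nondecreasing affine lower bound on the flexible profit over a demand box can be attained without rerouting, up to the factor $2/e$ (Theorem 1).

2. We prove that no larger constant is possible, even if sourcing is nonlinear and uses all past demands (Theorem 3). The worst-case value of rerouting over long horizons is therefore exactly $e/2$. The same holds in a single period with known finitely supported marginals and worst-case correlation (Corollary 1 and Theorem 3).

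3. We show that the long horizon is essential. For every fixed $T$, rerouting can be worth a factor $N^{\Omega(1)}$ when demands can vanish (Theorem 4).

4. We show that none of the six approximations of Ardestani-Jaafari and Delage has a constant guarantee over long horizons when demands can vanish. If capacity costs are proportional to $T$, all six can forgo the entire net profit for every $T\ge2$ (Proposition 1).

Section 2 discusses earlier work and Section 3 presents the new model. Section 4 establishes its guarantees, Section 5 gives the matching limits, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Prior work

Affine decision rules for robust problems go back to Ben-Tal et al. (2004). They are exact on simplices (Bertsimas and Goyal 2012), and Leclère (2026) characterizes when they are exact for every right-hand side. Under a budgeted set, El Housni and Goyal (2021) obtain an $O(\log n/\log\log n)$ ratio for covering problems with $n$ recourse variables and nonnegative matrices. They also show that the ratio can be unbounded for network matrices. The result closest to ours is that of El Housni et al. (2021). They show that static assignments give an $O(\log k/\log\log k)$ approximation for metric cost-minimizing facility location with soft capacities and at most $k$ active customers. We instead maximize profit, allow arbitrary margins, and compare policies at identical capacities.

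For known marginals, submodularity of the transportation profit (Nemhauser et al. 1978) makes nested scenarios the worst case for a fully flexible planner. Long et al. (2024) develop this principle for two-stage problems. That theory evaluates full flexibility but does not say what is lost without it. The correlation gap of Agrawal et al. (2012) is also a different quantity, since it compares distributions and not classes of policies.

For the MRLTP itself, Baron et al. (2011) let each facility serve a fixed fraction of each customer's demand. Ardestani-Jaafari and Delage (2018) improve on this with six affine models. The strongest, ELAARC and its history-driven version HD-ELAARC, allow deliveries to exceed demand at a unit penalty $B_j=\max_i(\eta-c_i-d_{ij})$. Restricted to $\mathcal U$, each of the six selects affine functions $Y_{ij}^t(\delta)\ge0$ and $E_j^t(\delta)\ge0$ with

$$
\sum_jY^t_{ij}\le Z_i,\qquad \sum_iY^t_{ij}\le D^t_j+E^t_j\qquad\text{on }\mathcal U. \tag{2}
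$$

It then certifies an operating profit of at most

$$
\min_{\delta\in\mathcal U}\ \sum_{t,j}\Big(\sum_ip_{ij}Y^t_{ij}(\delta)-B_jE^t_j(\delta)\Big). \tag{3}
$$

From their experiments, those authors conjecture that longer horizons make such models more effective, and suggest that history might remove the remaining gap. The experiments keep construction costs fixed as $T$ grows. Capacity then becomes relatively free, and they prove that the models are exact when it is free. The next example shows what can happen when capacity is paid for in every period. It uses a ladder of margins of the kind familiar from online booking (Ball and Queyranne 2009).

**Example 1.** Let $N\ge31$ and $T\ge2$. Customer $j$ lies at point $j$ of a line, and two candidate facilities lie at point $N$. Set $\eta=N+1$, $c_1=1$ and $c_2=0$, so that $p_{1j}=j$ and $p_{2j}=B_j=j+1$. Let $\bar D^t_j=\hat D^t_j=1$, $\Gamma=(N-1)T$, $K_1=0$ and $C_1=T/2$. The opening cost of facility 2 is prohibitive, so this facility matters only through the penalties $B_j$.

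**Proposition 1.** *In Example 1, let $Z_2=0$ and $H_N=\sum_{j\le N}1/j$. For any nonnegative affine rules satisfying (2), even rules that depend on future demand, the value (3) is at most $2TZ_1/H_N$. Consequently all six models install no capacity. Yet $f(1,0)=T$, and the optimal net profit is $T/2$.*

The proof is in Appendix A, which also shows that the model of the next section solves this example exactly.

## 3. A facility-driven conservative approximation

### 3.1. Fixed sourcing

The models above prescribe shipments. We prescribe only *orders*, and let each facility decide which of them to fill. Correcting a linear rule after the data are observed is also the idea behind the deflected rules of Chen et al. (2008).

A facility that receives orders $o\in\mathbb R^N_+$ fills them in decreasing order of margin until its capacity runs out. By duality, it earns

$$
r_i(o)=\min_{\theta\ge0}\ \theta Z_i+\sum_j(p_{ij}-\theta)^+o_j , \tag{4}
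$$

and the minimum is attained in $\Theta_i=\{0,p_{i1},\dots,p_{iN}\}$.

**Definition 1.** A *fixed-sourcing policy* consists of orders $O^t_{ij}\ge0$ with $\sum_iO^t_{ij}\le D^t_j$, where $O^t_{ij}$ is any function of $D^t_j$ and of all demands in periods before $t$. Its profit in period $t$ is $\sum_ir_i(O^t_i)$, and unfilled orders are lost. We write $f_{\rm FS}(Z)$ for the supremum of the worst-case total profit over these policies.

Our impossibility results apply to this whole class. Our guarantee under the budgeted set needs only the memoryless two-tier rule

$$
O^t_{ij}=W^t_{ij}+(1-\delta^t_j)X^t_{ij}. \tag{5}
$$

This rule splits the certain part of a customer's demand in one set of fixed proportions, and the uncertain part in another.

### 3.2. A compact model

We attach a price $\lambda$ to the budget and divide it, for each customer, into shares $\beta^t_{ij}$ held by the facilities. This resembles the division of fares among flight legs in Topaloglu (2009). The facility-driven (FD) model is

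$$
\begin{aligned}
\text{(FD)}\quad\text{maximize}\quad&\sum_{t,i}\alpha^t_i-\Gamma\lambda-(C^\top Z+K^\top I)&&\text{(6a)}\\
\text{subject to}\quad&\alpha^t_i\le\theta Z_i+\sum_j\Big[(p_{ij}-\theta)^+W^t_{ij}+\min\{(p_{ij}-\theta)^+X^t_{ij},\,\beta^t_{ij}\}\Big]\quad\forall i,t,\ \forall\theta\in\Theta_i&&\text{(6b)}\\
&\sum_iW^t_{ij}\le\underline D^t_j,\qquad\sum_iX^t_{ij}\le\hat D^t_j\quad\forall j,t&&\text{(6c)}\\
&\sum_i\beta^t_{ij}\le\lambda\quad\forall j,t&&\text{(6d)}\\
&W,X,\beta\ge0,\quad 0\le Z\le MI,\quad I\in\{0,1\}^L .&&\text{(6e)}
\end{aligned}
$$

Each minimum in (6b) is linearized with one continuous variable. The model thus has $O(LN^2T)$ variables and constraints, the same order as ELAARC. Let $f_{\rm FD}(Z)$ be the maximum of $\sum_{t,i}\alpha^t_i-\Gamma\lambda$ for fixed $Z$.

**Proposition 2.** *If $W^t,X^t,\beta^t\ge0$ and $\alpha^t$ satisfy (6b) and (6c), then rule (5) satisfies*

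$$
\sum_ir_i(O^t_i)\ \ge\ \sum_i\alpha^t_i-\sum_{i,j}\beta^t_{ij}\delta^t_j\qquad\forall\,\delta^t\in[0,1]^N. \tag{7}
$$

*Hence $f_{\rm FD}(Z)\le f_{\rm FS}(Z)\le f(Z)$.*

*Proof:* The minimum in (6b) is at most $(1-\delta^t_j)(p_{ij}-\theta)^+X^t_{ij}+\delta^t_j\beta^t_{ij}$. Substituting this and choosing the $\theta$ that attains (4) gives $\alpha^t_i\le r_i(O^t_i)+\sum_j\beta^t_{ij}\delta^t_j$, which proves (7). Summing over $t$ and using (6d) and the budget gives $f_{\rm FD}\le f_{\rm FS}$. Finally, the filled orders form a feasible shipment plan, so $f_{\rm FS}\le f$. □

## 4. Theoretical analysis of the facility-driven model

### 4.1. Attaining affine profit bounds without rerouting

Our main technical result concerns one period, so we drop the index $t$.

**Theorem 1.** *Let $\rho=2/e$. Suppose that $a\in\mathbb R$ and $\lambda_1,\dots,\lambda_N\ge0$ satisfy*

$$
h(Z,D(\delta))\ge a-\sum_j\lambda_j\delta_j\qquad\forall\,\delta\in\{0,1\}^N.
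$$

*Then there are $W,X,\beta\ge0$ and $\alpha$ that satisfy (6b) and (6c), with $\sum_i\alpha_i\ge\rho a$ and $\sum_i\beta_{ij}\le\rho\lambda_j$ for all $j$. In particular, rule (5) earns at least $\rho\,(a-\sum_j\lambda_j\delta_j)$ for every $\delta\in[0,1]^N$. If all positive margins are equal, the same holds with $\rho=1$.*

Appendix B contains the proof. In the dual of the FD model, each facility has a random shadow price, and a customer must choose its facility before seeing these prices. In the dual (1) of the flexible problem, the customer chooses after seeing them. We couple the prices monotonically and let each high price persist for longer, which raises the mean price by a factor of at most $e/2$. The profile of this persistence is chosen so that a customer who sees the new prices also gains a factor of at most $e/2$.

### 4.2. The guarantee under a budgeted set

**Theorem 2.** *For every instance of the MRLTP, every $\Gamma\ge0$ and every $Z\ge0$,*

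$$
f_{\rm FD}(Z)\ \ge\ \frac2e\,\big(f(Z)-\Delta(Z)\big).
$$

*The factor $2/e$ can be replaced by $1$ if all positive margins are equal. An optimal solution of (6), operated with rule (5), has a worst-case net profit of at least $\frac2e(f(Z)-\Delta(Z))-(C^\top Z+K^\top I)$ for every feasible $(I,Z)$.*

*Proof:* We first use the standard bound on the duality gap of a separable problem (Aubin and Ekeland 1976). Consider the linear program in which the adversary chooses a distribution on $\{0,1\}^N$ for each period. It minimizes expected total profit, and the expected total number of ones must be at most $\Gamma$. By duality, its value is $\sum_ta_t-\Gamma\lambda$ for some $\lambda\ge0$, where

$$
a_t=\min_{\delta\in\{0,1\}^N}\Big[h(Z,D^t(\delta))+\lambda\sum_j\delta_j\Big].
$$

The program has $T+1$ constraints besides nonnegativity, so a basic optimal solution randomizes in at most one period. In that period, select a point of the support with the fewest ones. This gives an element of $\mathcal U$ and raises the profit by at most $\Delta(Z)$. Hence $\sum_ta_t-\Gamma\lambda\ge f(Z)-\Delta(Z)$.

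Now apply Theorem 1 in each period, with $a=a_t$ and all $\lambda_j=\lambda$. Together with the budget price $\rho\lambda$, the resulting variables are feasible for (6b)–(6d). They give $f_{\rm FD}(Z)\ge\rho\,(\sum_ta_t-\Gamma\lambda)$. The statement on net profit follows from Proposition 2. □

The demand intervals may differ between periods. If they stay bounded and $f(Z)\to\infty$ as $T$ grows, then $\liminf f_{\rm FD}(Z)/f(Z)\ge2/e$.

### 4.3. The guarantee with known marginals

The deduction of $\Delta(Z)$ comes only from the hard budget. To treat known marginals, we use a classical fact (Edmonds 1970, Nemhauser et al. 1978), whose proof we include for completeness.

Suppose that $\underline D=0$, and write $\bar h(\xi)$ for the flexible profit when customer $j$ has demand $\hat D_j\xi_j$. Give each customer a *level* $s_j\in(0,1]$. In the *nested scenario* $u\in(0,1)$, we have $\xi_j(u)=1$ if $u\le s_j$ and $\xi_j(u)=0$ otherwise. Let $V=\int_0^1\bar h(\xi(u))\,du$.

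**Lemma 1.** *There are weights $m_j\ge0$ such that $\sum_jm_js_j=V$ and $\bar h(\xi)\ge\sum_jm_j\xi_j$ for all $\xi\in[0,1]^N$.*

*Proof:* Let $H(R)=\bar h(\mathbf 1_R)$ and $\mu_j(\theta)=\max_i(p_{ij}-\theta_i)^+$. Take $\theta$ and $\theta'$ optimal in (1) for the sets $R$ and $R'$. We have

$$
\mu_j(\theta\vee\theta')\le\min\{\mu_j(\theta),\mu_j(\theta')\},\qquad \mu_j(\theta\wedge\theta')=\max\{\mu_j(\theta),\mu_j(\theta')\}.
$$

Using $\theta\vee\theta'$ for $R\cup R'$ and $\theta\wedge\theta'$ for $R\cap R'$ shows that $H$ is submodular. Number the customers by decreasing level and set $m_j=H(\{1,\dots,j\})-H(\{1,\dots,j-1\})$. Then $H(R)\ge\sum_{j\in R}m_j$, with equality in every nested scenario. Integrating over $u$ gives the first claim, and concavity of $\bar h$ gives the second. □

**Corollary 1.** *Consider one period in which each demand $D_j\ge0$ has a known distribution with finite support. Let $\mathcal Q$ be the set of joint distributions with these marginals. For every $Z$, some fixed-sourcing policy satisfies*

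$$
\min_{\mathbb Q\in\mathcal Q}\mathbb E_{\mathbb Q}\sum_ir_i(O_i)\ \ge\ \frac2e\,\min_{\mathbb Q\in\mathcal Q}\mathbb E_{\mathbb Q}\,h(Z,D).
$$

*Proof:* Split a customer with support $x_1<\dots<x_k$ into $k$ layers with the same margins. With $x_0=0$, layer $l$ has size $x_l-x_{l-1}$, is present when $D_j\ge x_l$, and has level $\mathbb P(D_j\ge x_l)$. Treat the layers as customers. A uniformly drawn nested scenario defines a member of $\mathcal Q$, so Lemma 1 gives $\min_{\mathcal Q}\mathbb E\,h=V$.

Apply Theorem 1 with $\lambda_j=m_j$ and $a=\sum_jm_j$. The orders of a layer depend only on whether it is present, and hence only on the demand of its own customer. They earn at least $\frac2e\sum_jm_j\xi_j$, whose expectation is $\frac2eV$ under every $\mathbb Q\in\mathcal Q$. □

## 5. Limits of fixed sourcing

We first show that no better choice of sourcing rule can improve the constant.

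**Theorem 3.** *Let $\epsilon>0$.*

*(a) There are a network, capacities $Z$, time-invariant demand intervals with $\underline D=0$, and an integer $\gamma$ such that, for $\Gamma=\gamma T$, the profit $f(Z)$ grows linearly in $T$ and*

$$
\limsup_{T\to\infty}\ \frac{f_{\rm FS}(Z)}{f(Z)}\ \le\ \frac2e+\epsilon .
$$

*(b) Corollary 1 is false with $2/e+\epsilon$ in place of $2/e$, even for marginals supported on at most two points.*

The construction, in Appendix C, gives each facility a dedicated customer. When that customer is absent, a flexible planner keeps the facility busy with shared customers, which it moves between facilities according to the state of the market. This multiplies the facility's profit by almost $e$. Under fixed sourcing, the shared customers can at most double the total profit.

We next show that the deduction in Theorem 2 cannot be dropped.

**Theorem 4.** *There is a constant $\kappa>0$ with the following property. For every $T\ge1$ and infinitely many $N$, there are an instance and capacities $Z$ with*

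$$
f(Z)>0\qquad\text{and}\qquad f_{\rm FS}(Z)\le2N^{-\kappa}f(Z).
$$

*The instance has $N^{O(1)}$ facilities, margins in $\{0,1\}$, $\bar D^t_j=\hat D^t_j=1$, and an integer budget that depends on $T$.*

In the proof (Appendix D), every small set of customers can be served well, but the right lane for a customer depends on who else is present. Our value of $\kappa$ is very small, and we have not tried to optimize it. Since these networks have equal positive margins, Theorem 2 shows that rerouting becomes asymptotically worthless on them as soon as $\Delta(Z)/f(Z)\to0$.

## 6. Conclusion

Table 1 collects the results. When no single period matters much, local rationing secures almost three quarters of the fully flexible operating profit on every network. Affine shipment rules secure no fixed fraction, even though they observe the whole market and its history.

**Table 1** Worst-case fraction of the fully flexible operating profit, when demands may fall to zero

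| Setting | Policy class | Fraction |
|---|---|---|
| Budgeted set, $\Delta/f\to0$ | Fixed sourcing | Exactly $2/e$ in the limit |
| Same, equal positive margins | Fixed sourcing | $1$ in the limit |
| Known finite marginals, one period | Fixed sourcing | Exactly $2/e$ |
| Budgeted set, fixed $T$ | Fixed sourcing | At most $2N^{-\kappa}$ |
| Budgeted set, any $T\ge2$ | Bounds of the six affine models | At most $2/H_N$ |

The guarantees are multiplicative in operating profit and not in net profit. We also do not claim that the FD model improves on ELAARC in every instance, and we have not compared the two numerically. It remains open to find the best constant when deviations are limited to a given fraction of nominal demand.

## Endnotes

1. Every nonnegative margin matrix can arise. Take $c=0$, $\eta=2\max_{i,j}p_{ij}$ and $d_{ij}=\eta-p_{ij}$. These distances lie in $[\eta/2,\eta]$, so they extend to a metric.

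2. The usual budgeted set also permits upward deviations. These cannot lower $h$, and a fixed-sourcing policy can treat demand above the nominal level as nominal. The two-sided set therefore gives the same values of $f$ and $f_{\rm FS}$.

## Appendix A: Proof of Proposition 1

Write $\xi=1-\delta$, so that the budget constraint reads $\sum_{t,j}\xi^t_j\ge T$. Let $\omega=2/H_N$, which is below $1/2$ because $H_{31}>4$. Put $s_j=\omega/j$, so that $\sum_js_j=2$. We evaluate the sum in (3) at the point where $\xi^t=s$ in every period.

Fix $t$ and hold the other periods at $s$. Since $2(T-1)\ge T$, every $\xi^t\in[0,1]^N$ is then feasible. Thus $Y_j:=Y^t_{1j}$ and $E_j:=E^t_j$ are nonnegative affine functions on the whole cube, with $\sum_jY_j\le Z_1$ and $Y_j\le\xi^t_j+E_j$.

The coefficient of $\xi^t_j$ in $Y_j$ is at most $Y_j(\mathbf 1)$, because $Y_j$ stays nonnegative when coordinate $j$ of $\mathbf 1$ is set to zero. Let $s^0$ be $s$ with coordinate $j$ set to zero. Then

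$$
Y_j(s)\le Y_j(s^0)+s_jY_j(\mathbf 1)\le E_j(s^0)+s_jY_j(\mathbf 1),\qquad E_j(s)\ge(1-s_j)E_j(s^0).
$$

Since $(j+1)(1-s_j)=j+1-\omega-\omega/j\ge j$, we obtain

$$
jY_j(s)-(j+1)E_j(s)\le\omega Y_j(\mathbf 1).
$$

Summing over $j$ and $t$ bounds (3) by $\omega TZ_1$. This is less than $C_1Z_1$ whenever $Z_1>0$, so the six models choose $Z_1=0$.

Now let $Z=(1,0)$. In (6), take $\lambda=X^t_{1j}=\beta^t_{1j}=1$ and $\alpha^t_1=N$, with the remaining entries of $W,X,\beta,\alpha$ equal to zero. For facility 1 and $\theta\in\{0,\dots,N\}$, the right side of (6b) is $\theta+(N-\theta)=N$. Hence $f(1,0)\ge f_{\rm FD}(1,0)\ge NT-\Gamma=T$.

Conversely, the adversary can leave only customer 1 in every period, so $f(Z_1,0)\le T\min\{Z_1,1\}$. Both the MRLTP and the FD model therefore have optimal value $T/2$, attained at $Z_1=1$. □

## Appendix B: Proof of Theorem 1

### B.1. An inequality for monotone prices

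Define $\varphi:[0,\infty]\to[0,1]$ and $\psi:[0,1]\to[1,e]$ by

$$
\varphi(r)=\begin{cases}1&r\le1,\\ 1-\dfrac{e\ln r}{r}&1\le r\le e,\\ 0&r\ge e,\end{cases}
\qquad\qquad \psi(ze^{1-z})=e^z\quad(0\le z\le1).
$$

The map $z\mapsto ze^{1-z}$ is an increasing bijection of $[0,1]$, so $\psi$ is well defined. Direct integration gives

$$
\int_0^\infty\varphi=1+(e-1)-\frac e2=\frac e2,\qquad \int_0^1\psi=\int_0^1e^z(1-z)e^{1-z}\,dz=\frac e2. \tag{8}
$$

**Lemma 2.** *For every bounded nonincreasing $\theta:(0,1)\to\mathbb R_+$ there is a function $\tilde\theta:(0,1)\to\mathbb R_+$ with $\int_0^1\tilde\theta\le\frac e2\int_0^1\theta$ such that, for all $p\ge0$, $s\in(0,1]$ and $u\in(0,s)$,*

$$
(p-\tilde\theta(u))^+\ \le\ \frac{\psi(u/s)}{s}\int_0^s(p-\theta(w))^+\,dw. \tag{9}
$$

*Proof:* Let $A(x)$ be the length of $\{u:\theta(u)>x\}$. With the convention $u/0=\infty$, set

$$
\tilde\theta(u)=\int_0^\infty\varphi\big(u/A(x)\big)\,dx .
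$$

By Fubini's theorem and (8), $\int_0^1\tilde\theta\le\frac e2\int_0^\infty A(x)\,dx=\frac e2\int_0^1\theta$.

We claim that for every $A\ge0$,

$$
\varphi(u/A)+\psi(u/s)\,(1-A/s)^+\ge1. \tag{10}
$$

This is clear if $A\ge u$. Otherwise let $v=A/u\in[0,1)$ and write $u/s=ze^{1-z}$. The second term of (10) then equals $e^z-evz$. There are two cases.

- If $v\le1/e$, this term is at least $e^z-z\ge1$.
- If $v>1/e$, its minimum over $z$ is attained at $z=1+\ln v$. The minimum equals $-ev\ln v=1-\varphi(1/v)$.

This proves (10). Because $\theta$ is nonincreasing,

$$
\int_0^p(s-A(x))^+\,dx=\int_0^s(p-\theta(w))^+\,dw .
$$

Integrating (10) with $A=A(x)$ over $x\in(0,p)$ therefore gives (9). □

### B.2. The dual of the facility-driven model

Let $\mathcal P$ be the polytope of all $(W,X,\beta)\ge0$ that satisfy (6c) and $\sum_i\beta_{ij}\le\rho\lambda_j$ for every $j$. Let $\Psi_i(\theta)$ denote the right side of (6b), which is concave and continuous on $\mathcal P$. It suffices to prove that

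$$
G:=\max_{\mathcal P}\sum_i\min_{\theta\in\Theta_i}\Psi_i(\theta)\ \ge\ \rho a ,
$$

since the statement on the profit of rule (5) then follows from (7).

By the minimax theorem, there are distributions on the finite sets $\Theta_i$ such that $G=\max_{\mathcal P}\sum_i\mathbb E\,\Psi_i(\theta_i)$. Represent the $i$-th distribution by a nonincreasing step function $\theta_i(u)$ of a uniform variable $u\in(0,1)$. The functions $\mu_{ij}(u)=(p_{ij}-\theta_i(u))^+$ are then nondecreasing.

The maximization separates by customer:

$$
G=\sum_iZ_i\int_0^1\theta_i+\sum_j\big(\underline D_j\sigma_j+G_j\big),\qquad \sigma_j=\max_i\int_0^1\mu_{ij},
$$

where

$$
G_j=\max_{X,\beta\ge0}\Big\{\sum_i\int_0^1\min\{\mu_{ij}X_{ij},\beta_{ij}\}\,du:\ \sum_iX_{ij}\le\hat D_j,\ \ \sum_i\beta_{ij}\le\rho\lambda_j\Big\}.
$$

The last problem is a linear program with a positively homogeneous objective. Its two constraints therefore have multipliers $\tau_j,q_j\ge0$ such that $G_j=\hat D_j\tau_j+\rho\lambda_jq_j$ and

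$$
\int_0^1\min\{\mu_{ij}(u),b\}\,du\le\tau_j+q_jb\qquad\text{for all }i\text{ and all }b\ge0 .
$$

Put $s_j=(1-q_j)^+$. If $s_j>0$, take $b=\sup_{u<s_j}\mu_{ij}(u)$. By monotonicity, the left side becomes $\int_0^{s_j}\mu_{ij}+q_jb$. Hence, also when $s_j=0$,

$$
\max_i\int_0^{s_j}\mu_{ij}\le\tau_j. \tag{11}
$$

### B.3. Constructing a bad scenario for the flexible planner

Apply Lemma 2 to each $\theta_i$, and set $\tilde\mu_j(u)=\max_i(p_{ij}-\tilde\theta_i(u))^+$. The factor $\psi(u/s)/s$ in (9) is the same for all facilities, and its integral over $(0,s)$ is $e/2$. Take the maximum over $i$ in (9) and integrate, first with $s=1$ and then with $s=s_j$. Together with (11) and the first claim of Lemma 2, this gives

$$
\rho\int_0^1\tilde\theta_i\le\int_0^1\theta_i,\qquad\rho\int_0^1\tilde\mu_j\le\sigma_j,\qquad\rho\int_0^{s_j}\tilde\mu_j\le\tau_j. \tag{12}
$$

Let $\delta_j(u)=1$ if $u>s_j$ and $\delta_j(u)=0$ otherwise, so that $\int_0^1\delta_j\le q_j$. The hypothesis of the theorem and (1) give, for every $u$,

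$$
a\le\sum_iZ_i\tilde\theta_i(u)+\sum_j\big(\underline D_j+\hat D_j(1-\delta_j(u))\big)\tilde\mu_j(u)+\sum_j\lambda_j\delta_j(u).
$$

Multiplying by $\rho$, integrating and using (12), we conclude that

$$
\rho a\le\sum_iZ_i\int_0^1\theta_i+\sum_j\big(\underline D_j\sigma_j+\hat D_j\tau_j+\rho\lambda_jq_j\big)=G .
$$

Finally, suppose that all positive margins equal $p$, and repeat the argument with $\rho=1$ and $\tilde\theta_i=\theta_i$. Each $\mu_{ij}$ is $p$ times the indicator of a possibly empty final segment of $(0,1)$. These functions are totally ordered, so the maximum over $i$ commutes with integration and (12) holds again. □

## Appendix C: Proof of Theorem 3

### C.1. A network with nested demands

We use the notation of Section 4.3.

**Lemma 3.** *For every $\epsilon'>0$ there are a network, capacities, demands $\hat D_j$ and levels $s_j$ with $V>0$, and a number $U\le(2/e+\epsilon')V$, such that*

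$$
\int_0^1\sum_ir_i\big((X_{ij}\xi_j(u))_j\big)\,du\le U\qquad\text{whenever }X\ge0\text{ and }\sum_iX_{ij}\le\hat D_j\ \ \forall j. \tag{13}
$$

*Proof:* Fix $\zeta\in(0,1/2)$ and $n>\ln(1/\zeta)$. On $\Omega=[1,e^n]\times[e^{-n},1]$, let $\nu$ be the measure with density $x^{-2}y^{-2}$. Note that $\int_\Omega xy\,d\nu=n^2$.

Cut $\Omega$ into finitely many small rectangles. For a rectangle $R$ with upper right corner $(x,y)$, create the following:

- a facility of type $(P,A)=(x,y)$ with capacity $\nu(R)$;
- a dedicated customer with demand $\nu(R)$ and level $y$, whose margin is $x$ at this facility and zero elsewhere;
- a shared customer of type $(Q,s)=(x,y)$ with demand $\nu(R)$ and level $s$.

The margin between a facility of type $(P,A)$ and a shared customer of type $(Q,s)$ is

$$
p(P,A;Q,s)=\frac{PQ}{\max\{Q,\ P(1-A/s)\}} .
$$

This function is continuous on $\Omega\times\Omega$. It satisfies $p\le P$ and $p\cdot(s-A)^+\le Qs$.

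*Fixed sourcing.* In (4), use $\theta=P_i$ when $u\le A_i$ and $\theta=0$ otherwise. The left side of (13) is then at most

$$
\sum_iZ_iP_iA_i+\sum_{i,j}X_{ij}\,p_{ij}\,(s_j-A_i)^+ .
$$

Dedicated customers contribute nothing to the second sum. A shared customer contributes at most $\hat D_jQ_js_j$. So (13) holds with $U=2\sum_iZ_iP_iA_i$, which tends to $2n^2$ as the rectangles shrink.

*Full flexibility.* Fix $u\in(0,1)$. For a point $(P,A)\in\Omega$, put $z=1+\ln(A/u)$. Call the point *active* if $P\ge1/\zeta$, $A\le\zeta$ and $z\in[\zeta,1-\zeta]$. Active points have $A<u$. Map them by

$$
\Phi_u(P,A)=(Q,s)=\big(P(1-z),\ A/z\big).
$$

This map has three properties.

1. The image lies in $\Omega$, and $u/s=ze^{1-z}\le1$.
2. The margin $p(P,A;Q,s)$ equals $P$, because $1-A/s=1-z$.
3. The map is injective and preserves $\nu$. Indeed, $ds/dA=-(1-z)/z^2<0$, the absolute Jacobian is $(1-z)^2/z^2$, and $Q^{-2}s^{-2}(1-z)^2/z^2=P^{-2}A^{-2}$.

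In scenario $u$, let the facility of rectangle $R$ ship $\nu\{(P,A)\in R:A\ge u\}$ to its dedicated customer. To the shared customer of rectangle $R'$, let it ship the measure of the active points of $R$ that $\Phi_u$ maps into $R'$.

These subsets of $R$ are disjoint, so capacities are respected. Demands are respected by property 3. Every customer that receives a shipment is present, by property 1 and because levels were rounded up.

A point with $P\ge1/\zeta$ and $A\le\zeta$ is active for $u\in[Ae^\zeta,Ae^{1-\zeta}]$. This interval lies in $(0,1)$, since $\zeta e^{1-\zeta}<1$. By property 2 and uniform continuity of $p$, as the rectangles shrink,

$$
\liminf V\ \ge\ n^2+\big(n-\ln(1/\zeta)\big)^2\big(e^{1-\zeta}-e^{\zeta}\big).
$$

Choosing first $\zeta$ small, then $n$ large, and then a fine partition gives $U/V\le2/e+\epsilon'$. □

### C.2. Proof of part (b)

Give customer $j$ demand $\hat D_j$ with probability $s_j$, and zero demand otherwise. By Lemma 1, the flexible worst-case expected profit is $V$. A fixed-sourcing policy orders some fixed amounts $X_{ij}$ when $j$ is present, and nothing otherwise. By (13), it earns at most $U$ under the nested coupling. Taking $\epsilon'<\epsilon$ proves (b).

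### C.3. Proof of part (a)

Let the instance of Lemma 3 have $N_0$ customers, and let $m_j$ be the weights of Lemma 1. Fix a small $\lambda>0$. Replace customer $j$ by $n_j=\lfloor m_j/\lambda\rfloor+1$ copies, each with nominal demand and deviation $\hat D_j/n_j$ in every period. Let $\gamma_0=\sum_jn_j(1-s_j)$, $\gamma=\lfloor\gamma_0\rfloor+1$ and $\Gamma=\gamma T$.

For $\delta\in\mathcal U$, let $\xi^t_j$ be the average of $1-\delta^t$ over the copies of $j$. By Lemma 1, the flexible profit of period $t$ is at least

$$
\sum_jm_j\xi^t_j\ \ge\ \lambda\sum_jn_j\xi^t_j-\lambda N_0 .
$$

The budget implies $\sum_{t,j}n_j\xi^t_j\ge T(\sum_jn_js_j-1)$. Since $\lambda n_j\ge m_j$, we obtain

$$
f(Z)\ge T\big(V-\lambda(N_0+1)\big).
$$

Now take any fixed-sourcing policy. Draw $u_1,\dots,u_T$ independently and uniformly from $(0,1)$, and make all copies of $j$ present in period $t$ exactly when $u_t\le s_j$. Conditionally on the past, the copies of $j$ together order fixed amounts $X_{ij}$ when present, and nothing otherwise. By (13), the expected total profit is at most $TU$.

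The expected budget used in one period is $\gamma_0<\gamma$. By the law of large numbers, the scenario lies in $\mathcal U$ with a probability $\pi_T$ that tends to $1$ and does not depend on the policy. Profits are nonnegative, so $f_{\rm FS}(Z)\le TU/\pi_T$. Choosing $\epsilon'<\epsilon$ and then $\lambda$ small enough completes the proof. □

## Appendix D: Proof of Theorem 4

The construction hashes a word block by block, a device familiar from randomness extraction (Nisan and Zuckerman 1996).

### D.1. The network

Let $b=2^{525}$ and $b'=512\,b$. For an integer $\ell\ge1$, put $n=256\,\ell$ and $k=b^{2\ell}$. The customers are the words $x$ of length $n$ over an alphabet $\Sigma$ of size $b^2$, so $N=b^{2n}$.

Let $\mathcal G$ be the set of all tuples $g=(g_1,\dots,g_n)$ of maps from $\Sigma$ to $\{1,\dots,b'\}$. Take $g\in\mathcal G$ and $S\subseteq\{1,\dots,n\}$ with $|S|\le2\ell$. The *$(S,g)$-signature* of $x$ lists $x_a$ for the positions $a\in S$, and $g_a(x_a)$ for the other positions.

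There is one facility for each triple consisting of $S$, $g$ and a signature. Its capacity is $1/|\mathcal G|$. Its margin is 1 for customers with that $(S,g)$-signature and 0 for all others. The number of facilities is $2^{O(n)}=N^{O(1)}$. Finally, let $\bar D^t_j=\hat D^t_j=1$ and $\Gamma=NT-k$.

### D.2. Full flexibility earns at least $2^{-\ell}k$

Let $R$ be a nonempty set of at most $k$ customers. Call a symbol *frequent* after a prefix if it follows that prefix in at least a fraction $1/b$ of the words of $R$ that have the prefix. At most $b$ symbols are frequent after any prefix.

For $x\in R$, let $S(x)$ be the set of positions $a$ at which $x_a$ is not frequent after $x_1\cdots x_{a-1}$. The successive fractions along $x$ multiply to $1/|R|\ge b^{-2\ell}$. Hence $|S(x)|\le2\ell$.

Say that $g$ *isolates* $x$ if, for every $a\notin S(x)$, the value $g_a(x_a)$ differs from the value of $g_a$ at every other symbol that is frequent after $x_1\cdots x_{a-1}$. The fraction of $g\in\mathcal G$ that isolate $x$ is at least

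$$
(1-b/b')^n=(1-1/512)^{256\ell}\ge2^{-\ell}.
$$

For each such $g$, give $x$ the whole capacity of the facility determined by $S(x)$, $g$ and the signature of $x$. Customer $x$ then receives between $2^{-\ell}$ and $1$ unit.

No facility is given to two customers. Suppose that $x\ne x'$ receive the same one, and consider the first position $a$ at which they differ. Their signatures agree, so $a\notin S(x)=S(x')$ and $g_a(x_a)=g_a(x'_a)$. Both symbols are then frequent after the common prefix, which contradicts isolation.

By monotonicity, any set $R$ of present customers thus yields a profit of at least $2^{-\ell}\min\{|R|,k\}$. Since $h$ is concave and $\Gamma$ is an integer, some worst-case scenario is binary. Such a scenario leaves at least $k$ customers present in total over the $T$ periods. Therefore $f(Z)\ge2^{-\ell}k$.

### D.3. Fixed sourcing earns at most $2\cdot4^{-\ell}k$

Choose a uniform set $J$ of $\ell$ positions and an independent uniform word $x^0$. In period 1, let the present customers be the set $R$ of the $k$ words that agree with $x^0$ outside $J$. Let nobody be present afterwards. This scenario lies in $\mathcal U$. We bound the profit of two groups of facilities.

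First consider the facilities with $|S\cap J|\le\ell/2$. For each $(S,g)$, the words of $R$ have at most $k(b'/b^2)^{\ell/2}=2^{-258\ell}k$ signatures. There are at most $2^{256\ell}$ sets $S$. The total capacity of these facilities that $R$ can use at a positive margin is therefore at most $4^{-\ell}k$.

The remaining facilities earn at most the total of the orders they receive. For a fixed $S$, a union bound over its subsets of size above $\ell/2$ gives

$$
\mathbb P\big(|S\cap J|>\ell/2\big)\le2^{2\ell}(\ell/n)^{\ell/2}=4^{-\ell}.
$$

Period 1 has no history, so the orders of a present customer are fixed numbers that sum to at most 1. The event $x\in R$ has probability $k/N$ and is independent of $J$. The expected total of the orders sent to these facilities is therefore at most $4^{-\ell}k$.

It follows that $f_{\rm FS}(Z)\le2\cdot4^{-\ell}k\le2^{1-\ell}f(Z)$. Since $N=2^{268800\,\ell}$, the theorem holds with $\kappa=1/268800$. □
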